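# On finite convergence of the Monotone Structural Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Monotone Structural Evolution (MSE) is known to approach stationarity in the limit. We prove that it needs only finitely many generations, also in the presence of singular arcs, if the accumulation points of its trajectories are nondegenerate, the generations give priority to singular procedures, and the generation threshold is small. Nondegeneracy requires smooth data, a finite structure built from the stock, strict complementarity, transversal switches, separated singular arcs with one singular direction each, and quadratic growth of the cost. The switching times need only be approximately stationary. If the inner optimization is gradient-like, the Armijo linesearch of the known theorem can be omitted.

**Keywords:** optimal control, monotone structural evolution, singular arcs, finite convergence

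## 1. Introduction

The Monotone Structural Evolution (MSE, see Szymkat and Korytowski, 2003, 2007) seeks an optimal control among concatenations of feedback laws drawn from a finite stock. It alternates gradient optimization of the switching times with *generations*, which insert new arcs of zero length. We cite Korytowski and Szymkat (2016) as KS. Their main result (Theorem 2) states that the slope index $D$, a measure of nonstationarity, tends to zero in every infinite run. It requires exactly stationary switching times before each generation and a special Armijo linesearch after it. KS also report that the method usually stops after finitely many generations, even on problems with singular arcs, and they leave the explanation open. Their finiteness results (Observations 1–6) need either global minimization over the switching times or very special dynamics.

The aim of this paper is to strengthen that theorem from asymptotic to finite convergence. We keep its conclusion under approximate stationarity of the switching times. We then show that, with priority for singular procedures and a small generation threshold, an infinite run must accumulate at a degenerate extremal. The result holds in any state dimension and for any number of singular arcs. It does not cover simultaneously singular controls, adjacent singular arcs or singular arcs of higher order, and it gives no bound on the number of generations.

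The proof in KS follows Axelsson et al. (2008). The convergence theorems known to us for related methods (Gonzalez et al., 2010, Wardi and Egerstedt, 2011, Caldwell and Murphey, 2016) are also asymptotic. The methods for singular arcs of Aronna, Bonnans and Martinon (2013) and Aghaee and Hager (2021) iterate within a structure supplied beforehand. The closest finiteness theorem is that of Denoyelle et al. (2020) for the sliding Frank–Wolfe algorithm, where nondegeneracy isolates the solution among the possible outputs of the inner optimization.

Such isolation fails on a singular arc, because chattering controls with stationary switching times can accumulate at the solution. We show instead that near the solution it is always admissible to insert a singular procedure, and that such insertions cannot create the switches needed for finer chattering. The idea of favoring singular procedures comes from Examples 1 and 3 of KS. We use the transformation of Goh (1966) and the classical link between quadratic growth and coercivity (see Aronna et al., 2012, and, for switches, Osmolovskii and Maurer, 2012). The version of that link needed here is proved below.

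Sections 2 and 3 describe the method. Section 4 contains the theorems, and Section 5 proves the main lemma. Observations and examples close the paper.

Consider the system

$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,T],\quad x(0)=x^0, \tag{1}$$

with $x(t)\in R^n$ and $u(t)\in U\subset R^m$. The cost to be minimized is $Q(u)=q(x(T))$, where $q$ is of class $C^1$, and $x^0$ and $T$ are fixed.

## 2. Elements of the MSE

The *stock* $\Xi$ consists of $M$ *procedures* $P:R^n\to U$. Put $f_P(x)=f(x,P(x))$. A *decision* $\xi=(S,\tau)$ consists of a *structure* $S\in\Xi^{N(\xi)}$ and *nodes* $0=\tau_0\le\dots\le\tau_{N(\xi)}=T$. On the $i$th *arc* $[\tau_{i-1},\tau_i]$ we write $S(t)=S_i$. The trajectory $x_\xi$ solves $\dot x=f_{S(t)}(x)$, $x(0)=x^0$, and the cost of the decision is $\Sigma(\xi)=q(x_\xi(T))$. As in KS, the following holds throughout.

**Assumption 1.** *The trajectories of all decisions exist on $[0,T]$ and lie in a compact set $B$, near which every $f_P$ is of class $C^1$.*

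Let $z=(x,\psi)$ and $H_P(z)=\psi^\top f_P(x)$. For a function $G(z)$ put $\vec G=(\partial_\psi G,-\partial_xG)$, and let $\{G,G'\}$ be the derivative of $G'$ along $\vec G$. The state and the induced adjoint form the solution $z_\xi$ of

$$\dot z=\vec H_{S(t)}(z),\quad x(0)=x^0,\quad \psi(T)=-\partial q(x(T)). \tag{2}$$

The functions $z_\xi$ are uniformly bounded and uniformly Lipschitz. Let $L$ be a common Lipschitz constant of all functions $t\mapsto H_P(z_\xi(t))$. The derivative of the cost with respect to an interior node is (KS, formula (4))

$$\partial_{\tau_i}\Sigma(\xi)=(H_{S_{i+1}}-H_{S_i})(z_\xi(\tau_i)). \tag{3}$$

When some nodes coincide, we take (3) as the definition of $\partial_\tau\Sigma$.

The *spike generation* $\Gamma(\xi,P,\theta)$ inserts at time $\theta$ an arc of zero length with procedure $P$, splitting an arc if necessary. A *reduction* deletes an arc of zero length or merges adjacent arcs with the same procedure. A decision is *reduced* if no reduction applies to it.

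For a reduced decision put $h_\xi(t)=H_{S(t)}(z_\xi(t))$. This function is constant on each arc, and at a node we give it the smaller of the adjacent values. Define

$$D_{P,\theta}(\xi)=h_\xi(\theta)-H_P(z_\xi(\theta)),\qquad D(\xi)=\min_{P,\theta}D_{P,\theta}(\xi),\qquad \varepsilon(\xi)=\max_{0<i<N(\xi)}|\partial_{\tau_i}\Sigma(\xi)|,$$

with $\varepsilon=0$ if there is only one arc. Then $D\le-\varepsilon\le0$. For $\varepsilon=0$ the first two quantities are the slope indices of KS. A reduced decision is *stationary* if $D(\xi)=0$.

**Lemma 1.** *For a reduced decision, with either one-sided value taken at a node,*

$$|h_\xi(t)-h_\xi(t')|\le L|t-t'|+M\varepsilon(\xi).$$

**Proof.** Let $t\le t'$ lie in the arcs numbered $j\le j'$. Let $j_1\le j'$ be the last index with $S_{j_1}=S_j$. Follow the function $H_{S_j}(z_\xi(\cdot))$ from $t$ to $\min(\tau_{j_1},t')$. If $j_1<j'$, change there to the procedure $S_{j_1+1}$, which alters the value by at most $\varepsilon(\xi)$, and repeat. No procedure is followed twice, so there are fewer than $M$ changes. ■

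Every sequence of decisions has a subsequence along which $z_\xi$ converges uniformly and the indicator functions of the sets $\{t:S(t)=P\}$ converge weakly-$*$ to weights $\mu_P\ge0$ with $\sum_P\mu_P=1$. The limit satisfies the boundary conditions in (2) and

$$\dot z=\sum_P\mu_P(t)\vec H_P(z). \tag{4}$$

Consider a solution of (4) with these boundary conditions. We call its state component an *extremal trajectory* if, for almost every $t$, only maximizers of $P\mapsto H_P(z(t))$ have positive weight. Since $h_\xi\ge\max_PH_P(z_\xi)+D(\xi)$, any uniform limit of trajectories of reduced decisions with $D\to0$ is extremal.

## 3. The MSE algorithms with priorities

Assign an integer *rank* $r(P)$ to every procedure. Typically, boundary procedures have rank 0 and candidate singular ones have rank 1. Choose a continuous nondecreasing *threshold* $\sigma$ on $[0,\infty[$ with $0<\sigma(v)\le v$ for $v>0$, and put

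$$\gamma_0=\limsup_{v\to0+}\sigma(v)/v .$$

KS use $\sigma(v)=\gamma v$, for which $\gamma_0=\gamma$. The choice $\sigma(v)=\min(v,v^2)$ gives $\gamma_0=0$.

Fix $\alpha\in\,]0,1[$ and $0\le\beta<\min(\frac12,1-\alpha)$. A reduced decision is *acceptable* if

$$M\varepsilon(\xi)\le\beta\min\big(\sigma(|D(\xi)|),\,D(\xi)^2\big). \tag{5}$$

A pair $(P,\theta)$ is *admissible* for $\xi$ if $D_{P,\theta}(\xi)\le-\sigma(|D(\xi)|)$.

**Algorithm 1.**

*Step 0.* Take any decision $\bar\xi$ and put $k:=1$.

*Step 1.* By moving nodes and making reductions, pass from $\bar\xi$ to an acceptable decision $\xi^k$ with $\Sigma(\xi^k)\le\Sigma(\bar\xi)$.

*Step 2.* Stop if $\xi^k$ is stationary. Otherwise choose an admissible pair $(P,\theta)$ with the greatest $r(P)$, put $\bar\xi:=\Gamma(\xi^k,P,\theta)$, increase $k$ by one and go to Step 1.

Given $\xi,P,\theta$, let $\xi_\lambda$ be the decision which uses $P$ on $[\theta-\lambda,\theta+\lambda]\cap[0,T]$ and agrees with $\xi$ elsewhere. Fix a sequence $\lambda_j\in\,]0,\frac12T]$ decreasing to zero. The *Armijo linesearch* of KS returns $\xi_\lambda$, where $\lambda$ is the largest $\lambda_j$ satisfying

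$$\Sigma(\xi_\lambda)-\Sigma(\xi)\le\alpha\lambda D_{P,\theta}(\xi). \tag{6}$$

**Algorithm 2.** Proceed as in Algorithm 1, but in Step 2 let $\bar\xi$ be the result of the Armijo linesearch for $\xi^k,P,\theta$.

With $\beta=0$ and $\sigma(v)=\gamma v$ this is Algorithm 2 of KS. The ranks only settle a choice which that algorithm leaves free, and equal ranks impose no restriction.

A run is *finite* if it makes finitely many generations. If Step 1 always returns a decision, as KS assume, a finite run stops at a stationary decision. Otherwise its last Step 1 may continue forever, with a structure that is eventually fixed. If $\beta>0$ and the reduced iterates of that step keep failing (5), then $D\to0$ along them whenever $\varepsilon\to0$.

The next assumption is used only for Algorithm 1. Its inequality is a form of the descent condition of Absil, Mahony and Andrews (2005).

**Assumption 2.** *Step 1 consists of moves $\tau\mapsto\tau'$, reductions, and possibly passage to the limit of its iterates. There is a $\kappa>0$ such that every move satisfies, in Euclidean norms,*

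$$\Sigma(S,\tau+\lambda(\tau'-\tau))\le\Sigma(S,\tau)-\kappa\lambda\|\partial_\tau\Sigma(S,\tau)\|\,\|\tau'-\tau\|,\quad 0\le\lambda\le1 .$$

*An arc of zero length is not deleted while its Hamiltonian value $H_{S_i}(z_\xi(\tau_i))$ exceeds those of the adjacent arcs.*

The last requirement keeps an arc that the antigradient tends to open.

## 4. On finite convergence of the MSE algorithms

We first estimate the gain of one iteration.

**Lemma 2.** *For every $v_0>0$ there is a $\zeta>0$ such that, whenever $|D(\xi^k)|\ge v_0$ and $\xi^{k+1}$ is produced,*

*(i) $\Sigma(\xi^k)-\Sigma(\xi^{k+1})\ge\zeta$ in Algorithm 2,*

*(ii) $\Sigma(\xi^k)-\Sigma(\xi^{k+1})\ge\zeta\,(N(\xi^1)+2k)^{-1/2}$ in Algorithm 1 under Assumption 2.*

**Proof.** Write $\xi=\xi^k$ and $v=|D(\xi)|$.

(i) Let $I=[\theta-\lambda,\theta+\lambda]\cap[0,T]$, so that $\lambda\le|I|\le2\lambda$. By Gronwall's inequality, $\delta x=x_{\xi_\lambda}-x_\xi=O(\lambda)$. Integrating the derivative of $\psi_\xi^\top\delta x$ and using the uniform continuity of $\partial f_P$ and $\partial q$ near $B$, we get

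$$\Sigma(\xi_\lambda)-\Sigma(\xi)=\int_ID_{P,t}(\xi)\,dt+o(\lambda),$$

uniformly in $\xi,P,\theta$. By Lemma 1 and (5), $D_{P,t}\le(1-\beta)D_{P,\theta}+2L\lambda$ on $I$. The cost increment is therefore at most $(1-\beta)\lambda D_{P,\theta}+o(\lambda)$. As $1-\beta>\alpha$ and $D_{P,\theta}\le-\sigma(v_0)$, inequality (6) holds for some $\lambda_j$ depending only on $v_0$. Take $\zeta=\alpha\lambda_j\sigma(v_0)$.

(ii) Let $\xi'$ be a decision met in the Step 1 that follows the generation, and let $\ell$ be the total $l^1$ length of the moves leading to it. Below, $o(1)$ refers to $\ell\to0$ and is uniform in $k$. The procedures of $\xi'$ and $\xi$ differ on a set of measure at most $\ell$, so $z_{\xi'}=z_\xi+o(1)$. Every point of an arc of $\xi'$ is within $\ell$ of an arc of $\bar\xi$ from which that arc descends.

Suppose that the spike has not yet been deleted or merged. It then lies within $\ell$ of $\theta$, and each neighbor carries a procedure $P'$ used by $\xi$ within $2\ell$ of $\theta$. By Lemma 1 and (5), at their common node

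$$(H_P-H_{P'})(z_{\xi'})\ge(1-\beta)\sigma(v)-o(1).$$

For small $\ell$ the spike can thus be neither deleted nor merged, and by (3) some component of the gradient has at least this modulus. If $\xi'$ is reduced, the same comparison of arcs gives $|D(\xi')|\le v+o(1)$.

Now $\beta<\frac12$, and $\sigma$ is uniformly continuous on the bounded range of $|D|$. Hence there is an $\ell_0=\ell_0(v_0)>0$ such that, for $\ell\le\ell_0$, the decision $\xi'$ is not acceptable and $\|\partial_\tau\Sigma(\xi')\|\ge\frac12\sigma(v_0)$. The moves which start with $\ell\le\ell_0$ must therefore have total $l^1$ length at least $\ell_0$. There are at most $N(\xi^1)+2k$ moving nodes, so Assumption 2 gives the claim with $\zeta=\frac12\kappa\sigma(v_0)\ell_0$. ■

We now define nondegeneracy. A set $A\subset\Xi$ is *aligned* along a compact set $X\subset R^n$ if, near $X$,

$$f_P-f_{P'}=(c_P-c_{P'})\,g,\qquad P,P'\in A,$$

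where $g$ is a nonvanishing $C^3$ vector field and the $c_P$ are $C^3$ functions with pairwise different values at each point. In a smooth control-affine system this holds when the procedures of $A$ take distinct values in one control component, agree in the others, and the vector field of that component does not vanish.

Let $\hat\xi=(\hat S,\hat\tau)$ be stationary. Write $\hat z=(\hat x,\hat\psi)$ for its solution of (2), $I_i=[\hat\tau_{i-1},\hat\tau_i]$, and $A(t)$ for the set of maximizers of $P\mapsto H_P(\hat z(t))$. The arc $I_i$ is *ordinary* if $A(t)=\{\hat S_i\}$ at all its points other than interior nodes of $\hat\xi$. It is *singular* if $A(t)$ equals the same set $A_i\ne\{\hat S_i\}$ for all $t\in I_i$. A node between two ordinary arcs is a *switch*.

The stationary decision $\hat\xi$ is *nondegenerate* if the following hold.

**(N1)** The functions $q$ and $f_P$ are of class $C^3$ near $\hat x([0,T])$. Every arc is ordinary or singular, and no two singular arcs are adjacent.

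**(N2)** At every switch $\hat\tau_i$, the set $A(\hat\tau_i)$ is aligned along $\{\hat x(\hat\tau_i)\}$ and $\{H_{\hat S_i},H_{\hat S_{i+1}}\}(\hat z(\hat\tau_i))\ne0$.

**(N3)** On every singular arc, $A_i$ is aligned along $\hat x(I_i)$. With the normalization $c_{\hat S_i}=0$, both signs occur among the $c_P$. The rank of $\hat S_i$ exceeds that of every other element of $A_i$. If the arc ends at $T$, then $\partial q^\top g\equiv0$ near $\hat x(T)$.

**(N4)** There is a $C_0>0$ such that $\Sigma(\xi)\ge\Sigma(\hat\xi)+C_0\|x_\xi-\hat x\|_2^2$ whenever $\|x_\xi-\hat x\|_\infty$ is small enough.

The last condition in (N3) holds, for instance, when $q$ does not depend on the state coordinates driven directly by the singular control.

For an integer $j$, delete from the structure of $\xi$ all procedures of rank at least $j$. Let $\nu_j(\xi)$ be the number of maximal blocks of equal terms in what remains. The following lemma describes all acceptable decisions near $\hat\xi$. Its proof occupies Section 5.

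**Lemma 3.** *For every nondegenerate $\hat\xi$ there are constants $\hat\gamma(\hat\xi)>0$ and $C>0$, independent of $\sigma$ and $\beta$, with the following property. Let $\xi^k\ne\hat\xi$ be any acceptable decisions whose trajectories $x^k$ converge uniformly to $\hat x$. Then $D(\xi^k)\to0$, and there are a singular arc $I_i$ and a subsequence along which*

*(i) $\min_\theta D_{\hat S_i,\theta}(\xi^k)\le\hat\gamma(\hat\xi)\,D(\xi^k)$,*

*(ii) $\nu_{r(\hat S_i)}(\xi^k)\to\infty$,*

*(iii) $\|x^k-\hat x\|_\infty^2\le C|D(\xi^k)|$.*

In particular, no such sequence exists if $\hat\xi$ has no singular arc.

Let $\mathcal N$ be the set of trajectories of nondegenerate decisions with $\hat\gamma(\hat\xi)>\gamma_0$. For $\gamma_0=0$ it contains the trajectories of all nondegenerate decisions, so no constant of the problem has to be known. The *accumulation points of a run* are the uniform limits of subsequences of $x^k=x_{\xi^k}$.

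**Lemma 4.** *An infinite run of either algorithm has an accumulation point outside $\mathcal N$.*

**Proof.** The number $\nu_j$ is nondecreasing in $j$. It does not increase when a structure is replaced by a subsequence, and it is unchanged by a generation with $r(P)\ge j$. In both algorithms the structure of $\xi^{k+1}$ is a subsequence of that of $\Gamma(\xi^k,P,\theta)$.

Let $j$ be the lowest rank inserted infinitely often. Then $\nu_j(\xi^k)$ is eventually nonincreasing, and hence bounded. Among the iterations which insert rank $j$, choose a subsequence with $x^k\to\hat x$, and suppose that $\hat x\in\mathcal N$. Lemma 3 applies, since $D(\xi^k)<0$.

Along the subsequence it provides, $\sigma(|D(\xi^k)|)\le\hat\gamma|D(\xi^k)|$ for large $k$. By (i), some pair $(\hat S_i,\theta)$ is then admissible, so the rule of Step 2 implies $r(\hat S_i)\le j$. By (ii), $\nu_j(\xi^k)\ge\nu_{r(\hat S_i)}(\xi^k)\to\infty$, a contradiction. ■

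**Theorem 1.** *Let Algorithm 1 satisfy Assumption 2. If a run is infinite, then $\liminf|D(\xi^k)|=0$, some accumulation point is an extremal trajectory, and no accumulation point belongs to $\mathcal N$. In particular, the run is finite if all extremal trajectories of cost at most $\Sigma(\xi^1)$ belong to $\mathcal N$.*

**Proof.** The cost is bounded below and $\sum k^{-1/2}$ diverges, so Lemma 2(ii) gives $\liminf|D(\xi^k)|=0$. This yields an extremal accumulation point.

Suppose that some $\hat x\in\mathcal N$ is an accumulation point. Then $\Sigma(\xi^k)$ decreases to $\Sigma(\hat\xi)$. By (N4) and the uniform Lipschitz bound, there is a $C'>0$ such that, for small $d>0$, every decision with $\|x_\xi-\hat x\|_\infty=d$ costs at least $\Sigma(\hat\xi)+C'd^3$. Under Assumption 2 the trajectory changes continuously along the run, and after iteration $k$ the cost never exceeds $\Sigma(\xi^k)$. So once $\|x^k-\hat x\|_\infty<d$ and $\Sigma(\xi^k)<\Sigma(\hat\xi)+C'd^3$, the run stays within $d$ of $\hat x$. Hence $x^k\to\hat x$, contrary to Lemma 4. ■

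Our main result concerns Algorithm 2 and places no condition on how Step 1 moves the nodes.

**Theorem 2.** *If a run of Algorithm 2 is infinite, then*

*(i) $D(\xi^k)\to0$, and every accumulation point is an extremal trajectory,*

*(ii) at least one accumulation point does not belong to $\mathcal N$.*

*In particular, the run is finite if all extremal trajectories of cost at most $\Sigma(\xi^1)$ belong to $\mathcal N$. For $\gamma_0=0$ it suffices that they be trajectories of nondegenerate decisions.*

**Proof.** The cost is nonincreasing and bounded below. By Lemma 2(i), for each $v_0>0$ only finitely many $k$ satisfy $|D(\xi^k)|\ge v_0$. This proves (i), and (ii) is Lemma 4. All accumulation points have cost at most $\Sigma(\xi^1)$, which gives the last claims. ■

Theorem 2 of KS is the first assertion of (i) for $\beta=0$, $\sigma(v)=\gamma v$ and equal ranks.

## 5. Proof of Lemma 3

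We shall measure the distance from $\hat\xi$ by a number $\rho$. After fast oscillations are removed, the deviation from $\hat\xi$ turns out to be only $O(\rho^2)$. The oscillations must then have amplitude of order $\rho$, and this yields all three claims.

### 5.1. The second variation

Put $N=N(\hat\xi)$, and let $\hat h$ be the constant value of $h_{\hat\xi}$. Let $\hat z_i$ be the solution of $\dot z=\vec H_{\hat S_i}(z)$ which extends $\hat z$ from $I_i$ to a neighborhood of $I_i$. Let $\Lambda(t)$ be the Jacobian matrix of $\vec H_{\hat S_i}$ at $\hat z_i(t)$. Gradients written without arguments are evaluated on $\hat z_i$.

On a singular arc put $s=\hat S_i$, $\phi=\psi^\top g$ and $\phi_1=\{H_s,\phi\}$. For $P\in A_i$,

$$H_P=H_s+c_P\phi,\qquad \vec H_P=\vec H_s+c_P\vec\phi+\phi\,\vec c_P. \tag{7}$$

Thus $\phi$, $\phi_1$ and $\{H_s,\phi_1\}$ vanish along $\hat z$ on $I_i$. Define the $C^1$ functions of time

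$$e=\vec\phi(\hat z_i),\qquad b=\Lambda e-\dot e,\qquad \chi=\{\phi,\phi_1\}(\hat z_i)=\partial\phi_1^\top e .$$

Let $E$ be the set of $i\in\{1,\dots,N-1\}$ for which $I_{i+1}$ is ordinary. For $i\in E$ put $K_i=\phi$ if $I_i$ is singular, and $K_i=H_{\hat S_i}-H_{\hat S_{i+1}}$ if $\hat\tau_i$ is a switch.

A *variation* is a pair $a=(Y,\eta)$, where $\eta\in R^E$ and $Y\in L^2(0,T)$ vanishes on ordinary arcs. Put $|a|^2=\|Y\|_2^2+|\eta|^2$. Let $w=(w_x,w_\psi)$ solve

$$\begin{gathered}\dot w=\Lambda w+Yb,\qquad w(\hat\tau_i+)-w(\hat\tau_i-)=\eta_i\vec K_i(\hat z(\hat\tau_i)),\quad i\in E,\\ w_x(0)=0,\qquad w_\psi(T)=-\partial^2q\,w_x(T),\end{gathered} \tag{8}$$

with no other jumps. This problem is triangular: $w_x$ is found forwards and then $w_\psi$ backwards. It is therefore uniquely solvable, and $\|w\|_\infty=O(\|Y\|_1+|\eta|)$. Define

$$\Omega(a)=\sum_{I_i\ \rm singular}\int_{I_i}Y(\partial\phi_1^\top w+\chi Y)\,dt-\sum_{i\in E}\eta_i\Big(\partial K_i^\top w(\hat\tau_i-)+\eta_i\{H_{\hat S_i},K_i\}(\hat z(\hat\tau_i))\Big). \tag{9}$$

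The last bracket is zero when $I_i$ is singular. If the last arc is singular, differentiating the identity $\partial q^\top g\equiv0$ shows that $e(T)$ satisfies the terminal condition in (8), and that $\partial\phi^\top w(T)=0$.

**Lemma 5.** *There is a $C_1>0$ such that $\Omega(a)\ge C_1|a|^2$ for every variation. Moreover, $\chi\ge C_1$ on singular arcs.*

**Proof.** First let $Y$ be a step function which, on each singular arc, is zero near the left end and, if $i\in E$, equals $\eta_i$ near the right end. Such variations are dense.

For small $\lambda>0$ modify $\hat\xi$ as follows. Move every switch $\hat\tau_i$ by $\lambda\eta_i$. At every point $\theta$ inside a singular arc where $Y$ jumps, say by $d_\theta$, choose $P\in A_i$ with $c_Pd_\theta>0$ and use it on $[\theta,\theta+\lambda d_\theta/c_P(\hat x(\theta))]$. Call the resulting decision $\xi(\lambda)$.

Put $Z=w+Ye$. This function solves $\dot Z=\Lambda Z$ with the boundary conditions of (8). Its only jumps are $d_\theta e(\theta)$ at the points $\theta$ and $\eta_i\vec K_i$ at the switches. By (7) and the differentiability of flows, $z_{\xi(\lambda)}=\hat z+\lambda Z+o(\lambda)$ outside the modified intervals. Inside them, $z_{\xi(\lambda)}=\hat z+O(\lambda)$.

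On a singular arc the function $\Phi=\partial\phi^\top Z=\partial\phi^\top w$ is continuous, and $\dot\Phi=\partial\phi_1^\top Z=\partial\phi_1^\top w+\chi Y$. Applying (3) to the moving nodes gives

$$\frac{d\Sigma(\xi(\lambda))}{d\lambda}=-\lambda\sum_\theta d_\theta\Phi(\theta)-\lambda\sum_{\rm switches}\eta_i\big(\partial K_i^\top w(\hat\tau_i-)+\eta_i\{H_{\hat S_i},K_i\}\big)+o(\lambda).$$

On each singular arc, $-\sum_\theta d_\theta\Phi(\theta)=\int_{I_i}Y\dot\Phi\,dt-(Y\Phi)(\hat\tau_i-)$. Hence the derivative equals $\lambda\Omega(a)+o(\lambda)$, and (N4) yields $\Omega(a)\ge2C_0\|Z_x\|_2^2$. By continuity this holds for all variations.

It remains to show that $|a|=O(\|Z_x\|_2)$. On an ordinary arc, $w_x=Z_x$ solves a homogeneous linear equation, so its supremum norm is $O(\|Z_x\|_2)$. On a singular arc, $Z_x=w_x+Yg$ with $g\ne0$, so $|Y|=O(|Z_x|+|w_x|)$. There $w_x$ starts from zero or from its value on the preceding ordinary arc. Gronwall's inequality then bounds $\|w_x\|_\infty$, and hence $\|Y\|_2$, by a multiple of $\|Z_x\|_2$. Finally, the jump of $w_x$ at $\hat\tau_i$ is $\eta_i$ times a nonzero vector, which bounds $\eta_i$.

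For the last claim take $\eta=0$, and let $Y$ be the $L^2$-normalized indicator function of a shrinking interval. Then $w\to0$ uniformly, and so $\chi\ge C_1$. ■

### 5.2. Localization

Let $\xi^k$ be as in Lemma 3. We drop the index $k$ and take it sufficiently large. Constants, including those in $O(\cdot)$, depend only on the problem and on $\hat\xi$. From (5) we use only $M\varepsilon\le\frac12\min(|D|,D^2)$.

Consider any limit (4) of a subsequence. Its state component is $\hat x$. Multiplying its state equation by $\hat\psi$ gives $\sum_P\mu_PH_P(\hat z)=\hat h$, so the weights are carried by $A(t)$. On a singular arc the state equation also gives $\sum_P\mu_Pc_P=0$. By (7), $\sum_P\mu_P\vec H_P(\hat z)=\vec H_{\hat S(t)}(\hat z)$ almost everywhere. The limit adjoint thus solves the same linear final value problem as $\hat\psi$. It follows that $z\to\hat z$ uniformly and $h_\xi\to\hat h$ weakly-$*$.

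Averaging Lemma 1 over short intervals, we get $\|h_\xi-\hat h\|_\infty\le M\varepsilon+o(1)$. Hence $|D|\le M\varepsilon+o(1)\le\frac12|D|+o(1)$. This proves that $D\to0$, $\varepsilon\to0$ and $h_\xi\to\hat h$ uniformly. Consequently every time $t$ has a neighborhood in which $\xi$ eventually uses only procedures from $A(t)$.

Let $I_i$ be ordinary. Since $\xi$ is reduced, any compact subinterval of $I_i$ free of interior nodes of $\hat\xi$ is eventually covered by one arc of $\xi$ with procedure $\hat S_i$. Call it the $i$th *long arc*. Its ends tend to those of $I_i$, because $x\to\hat x$ and adjacent procedures of $\hat\xi$ have different velocities at their common node.

Put $t_0=0$ and $t_N=T$. For $0<i<N$, let $t_i$ be the right end of the $i$th long arc if $I_i$ is ordinary, and the left end of the next long arc if $I_i$ is singular. Put $J_i=[t_{i-1},t_i]$. For a singular $I_i$, the interval $J_i$ is a union of arcs of $\xi$ with procedures from $A_i$. By (3), (7) and (N3),

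$$\phi(z)=O(\varepsilon)\quad\text{at every end of such an arc, except possibly }t=0. \tag{10}$$

Near a switch $\hat\tau_i$, each difference $H_P-H_{P'}$ with distinct $P,P'\in A(\hat\tau_i)$ equals $K_i$ times a nonvanishing smooth function. So $K_i(z)=O(\varepsilon)$ at the nearby nodes of $\xi$. By (N2), the derivative $\frac{d}{dt}K_i(z)=\{H_{\hat S_i},K_i\}(z)+O(|K_i(z)|)$ has a fixed sign there and is bounded away from zero. The gap between the two long arcs therefore has length $O(\varepsilon)$, and $K_i(z)=O(\varepsilon)$ in it.

Define

$$\delta_i=t_i-\hat\tau_i,\qquad \Delta=z-\hat z_i\ \text{ on }J_i,\qquad \rho=\max_i|\delta_i|+\|\Delta\|_\infty .$$

Then $\rho\to0$, $z=\hat z+O(\rho)$ and $h_\xi=\hat h+O(\rho+\varepsilon)$. Hence $D=O(\rho+\varepsilon)$. Since $\varepsilon\le D^2$ and $D\to0$, we obtain

$$D=O(\rho),\qquad \varepsilon=O(\rho^2). \tag{11}$$

Moreover $\rho>0$. Otherwise there would be no gaps at the switches, and $x=\hat x$ would force $S(t)=s$ on the singular arcs, so that $\xi=\hat\xi$.

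### 5.3. Removing the oscillations

Fix a singular $I_i$ and work on $J_i$. Put $c(t)=c_{S(t)}(x(t))$, and write $\phi$, $\phi_1$ also for the values on $z(t)$. Both are $O(\rho)$. On each arc of $\xi$, either $S(t)=s$ and $c\equiv0$, or $c$ has a fixed sign and is bounded away from zero. By (7),

$$\dot\phi=\phi_1+O(|c\phi|),\qquad \dot\phi_1=\chi c+O(\rho). \tag{12}$$

By the second equation and Lemma 5, an arc with $c\ne0$ has length $O(\rho)$. By the first equation, (10) and (11), there is then a constant $C_2$ such that

$$|\phi|\le C_2\rho^2\quad\text{where }c\ne0,\text{ and at all ends of arcs other than }t=0. \tag{13}$$

Define $y$ by $\dot y=c$, with

$$y(t_{i-1})=\delta_{i-1}\,c_{\hat S_{i-1}}(\hat x(\hat\tau_{i-1}))\quad\text{if }i>1,\qquad y(0)=0\quad\text{if }i=1 .$$

Since $c=\dot\phi_1/\chi+O(\rho)$, integration by parts gives $y=O(\rho)$. Put

$$W=\Delta-y\,\vec\phi(z)=\Delta-ye+O(\rho^2).$$

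The $C^2$ function $\phi_1(\hat z_i(\cdot))$ vanishes on $I_i$, so it is $O(\rho^2)$ on $J_i$. Taylor's formula, (12) and (13) give

$$\dot\phi=\phi_1+O(\rho^2)=\partial\phi_1^\top W+\chi y+O(\rho^2). \tag{14}$$

We separate the oscillating part by truncation:

$$\omega=\max\big(-C_2\rho^2,\min(\phi,C_2\rho^2)\big),\qquad \bar\phi=\phi-\omega,\qquad \bar y=y-\dot\omega/\chi .$$

Then $\bar y=O(\rho)$, and $\dot\omega\,\dot{\bar\phi}=0$ almost everywhere. By (13), $c\bar\phi\equiv0$ and $y\bar\phi$ vanishes at both ends of $J_i$. Therefore

$$\dot{\bar\phi}=\partial\phi_1^\top W+\chi\bar y+O(\rho^2),\qquad \int_{J_i}\bar y\,\dot{\bar\phi}\,dt=\int_{J_i}y\,\dot{\bar\phi}\,dt=-\int_{J_i}c\bar\phi\,dt=0. \tag{15}$$

The second identity is exact, however many arcs $J_i$ contains.

Next, (7) and (13) give $\dot\Delta=\Lambda\Delta+c\,\vec\phi(z)+O(\rho^2)$. Also $\frac{d}{dt}\vec\phi(z)=\dot e+cV+O(\rho)$, where the $C^1$ function $V(t)$ is the derivative of $\vec\phi$ at $\hat z_i(t)$ in the direction $e(t)$. Hence

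$$\dot W=\Lambda W+\bar y\,b+R,\qquad R=\dot\omega\,b/\chi-y\dot y\,V+O(\rho^2). \tag{16}$$

Both $\omega$ and $y^2$ are $O(\rho^2)$. Integration by parts shows that $\int_{t_{i-1}}^tR=O(\rho^2)$, uniformly in $t\in J_i$.

For an ordinary $I_i$ put $W=\Delta$ and $\bar y=0$ on $J_i$. Then $\dot W=\Lambda W+R$, where $R$ is $O(\rho^2)$ outside a gap of length $O(\rho^2)$ and bounded in the gap. Its primitive is again $O(\rho^2)$.

### 5.4. The second order estimate

At $t_i$ the function $\Delta$ jumps by

$$\hat z_i(t_i)-\hat z_{i+1}(t_i)=\delta_i(\vec H_{\hat S_i}-\vec H_{\hat S_{i+1}})(\hat z(\hat\tau_i))+O(\rho^2).$$

At the entry to a singular arc, the initial value chosen for $y$ makes the jump of $W$ equal to $O(\rho^2)$. For $i\in E$ the jump of $W$ is $\eta_i\vec K_i(\hat z(\hat\tau_i))+O(\rho^2)$, where

$$\eta_i=\delta_i\ \text{ at a switch},\qquad \eta_i=y(t_i)-\delta_i\,c_{\hat S_{i+1}}(\hat x(\hat\tau_i))\ \text{ after a singular arc}. \tag{17}$$

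In both cases $K_i(z(t_i))=O(\rho^2)$. Expanding at $\hat z(\hat\tau_i)$, and using $\partial\phi^\top e=0$ and $\phi_1(\hat z(\hat\tau_i))=0$ in the singular case, we get

$$\partial K_i^\top W(t_i-)+\eta_i\{H_{\hat S_i},K_i\}(\hat z(\hat\tau_i))=O(\rho^2). \tag{18}$$

The boundary conditions of (8) hold for $W$ up to $O(\rho^2)$. For a singular last arc this uses the fact that $e(T)$ satisfies the terminal condition.

Let $\vartheta:[0,T]\to[0,T]$ be the increasing function which maps each $I_i$ affinely onto $J_i$. Then $\vartheta(t)=t+O(\rho)$ and $\dot\vartheta=1+O(\rho)$. Take the variation $a=(Y,\eta)$ with $Y=\bar y\circ\vartheta$ and $\eta$ from (17), and let $w$ solve (8).

The functions $W$ and $\bar y$ are $O(\rho)$, and the coefficients in (16) are Lipschitz. So $W\circ\vartheta-w$ satisfies (8) for the zero variation, up to errors $O(\rho^2)$ in the jumps and boundary conditions, and a forcing term whose primitive is $O(\rho^2)$. Subtract that primitive and apply Gronwall's inequality, first to the state part and then to the adjoint part. This gives

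$$W\circ\vartheta=w+O(\rho^2). \tag{19}$$

By (15) and (19), each integral in (9) equals

$$\int_{I_i}Y\big(\dot{\bar\phi}\circ\vartheta+O(\rho^2)\big)\,dt=O(\rho^2)\|Y\|_2 ,$$

since $\dot\vartheta$ is constant on $I_i$. By (18) and (19), the remaining terms of (9) are $O(\rho^2)|\eta|$. Thus $\Omega(a)=O(\rho^2)|a|$, and Lemma 5 together with (19) gives

$$|a|=O(\rho^2),\qquad \|W\|_\infty=O(\rho^2). \tag{20}$$

### 5.5. The slope index

For a singular $I_i$, (14) and (20) give

$$\dot\phi=\chi y+O(\rho^2),\qquad \phi_1=\chi y+O(\rho^2)\quad\text{on }J_i. \tag{21}$$

On an arc of $\xi$ with procedure $s$, the function $y$ is constant. If the arc starts at $t=0$, that constant is zero. Otherwise $\phi=O(\rho^2)$ at both ends, so by (21) the product of $|y|$ and the length of the arc is $O(\rho^2)$. In either case $\phi=O(\rho^2)$ on the arc. With (13), this gives

$$\phi=O(\rho^2)\quad\text{on all of }J_i. \tag{22}$$

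Hence $D_{P,t}=O(\rho^2)$ on $J_i$ for $P\in A_i$. For $P\notin A_i$ we have $D_{P,t}>0$ there.

For an ordinary $I_i$ we have $z=\hat z_i+O(\rho^2)$ and $h_\xi=H_{\hat S_i}(z)+O(\rho^2)$ on $J_i$. The difference $(H_P-H_{\hat S_i})(\hat z_i(t))$ is nonpositive on $I_i$. On $J_i\setminus I_i$ it is bounded above by $O(\rho^2)$, for the following reasons.

- Next to a switch, that set has length $O(\rho^2)$, by (17) and (20).
- Next to a singular arc $I_j$, the difference is negative for $P\notin A_j$. For $P\in A_j$ it is a multiple of $\phi(\hat z_i(t))$, which vanishes at the common node together with its first derivative.

Altogether, for some constant $C_3$,

$$|D|\le C_3\rho^2,\qquad\text{and hence}\quad\varepsilon=O(\rho^4). \tag{23}$$

### 5.6. The oscillations

By (17), (20) and the definitions of $y$ and $W$, all $\delta_i$ and $\Delta$ are $O(\max|y|+\rho^2)$. Here the maximum is over all singular intervals, and is zero if there are none. As $0<\rho\to0$, a singular arc exists. Moreover, along a subsequence, $\max_{J_i}|y|\ge C_4\rho$ for a fixed singular $I_i$ and a constant $C_4>0$.

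The function $y$ is monotone on each arc of $\xi$, so this maximum is attained at an end $t^*\ne0$ of an arc. After passing to a further subsequence, $t^*\to t^\infty$, and $J_i$ contains an interval of fixed length on a fixed side of $t^*$. With the sign pointing to that side, define

$$\varphi_k(v)=\rho^{-2}\phi(t^*\pm\rho v),\qquad p_k(v)=\pm\rho^{-1}\phi_1(t^*\pm\rho v),\qquad v\ge0 .$$

These functions are uniformly bounded, by (21) and (22), and their domains exhaust $[0,\infty[$. By (12), $\varphi_k'=p_k+O(\rho)$ and $p_k'=\chi c+O(\rho)$. Along a subsequence, $\varphi_k\to\varphi$ and $p_k\to\varphi'$ locally uniformly, where $\varphi$ is a bounded $C^1$ function. By (10) and (23), $\varphi(0)=0$. By (21), $p:=|\varphi'(0)|\ge C_1C_4$.

At the nodes of $\xi$ we have $\varphi_k=O(\rho^2)$. Thus a compact interval on which $\varphi\ne0$ eventually corresponds to a part of a single arc. The numbers $c_P^\infty=c_P(\hat x(t^\infty))$ are distinct and $p_k$ converges, so the procedure $P$ of that arc is eventually independent of $k$. Therefore each component of $\{\varphi\ne0\}$ has its own procedure $P$, and on that component

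$$\varphi''=\chi(t^\infty)\,c_P^\infty .$$

Consider the component which begins at $0$. Since $\varphi$ is bounded, $c_P^\infty$ is nonzero and has the sign opposite to that of $\varphi'(0)$. So $\varphi$ follows a parabola back to zero and arrives with slope $-\varphi'(0)$. The next component begins at that point, and the argument repeats. We obtain infinitely many consecutive parabolas, with $c_P^\infty$ of alternating signs. Their procedures belong to $A_i\setminus\{s\}$, so their ranks are lower than $r(s)$. This proves (ii).

At the vertex of the first parabola, $c_P^\infty\varphi=-p^2/(2\chi(t^\infty))$. Since $D_{s,t}=c\phi$ inside the arcs of $J_i$, there is a constant $C_5>0$ such that eventually

$$D\le\min_\theta D_{s,\theta}\le-C_5\rho^2 .$$

Together with (23), this gives (i) with $\hat\gamma=C_5/C_3$. As $\|x-\hat x\|_\infty=O(\rho)$, it also gives (iii). ■

## 6. Observations on optimality and the maximum principle

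In this section a *run* is a run of Algorithm 2, or of Algorithm 1 under Assumption 2. The first observation needs nondegeneracy only of the optimal solution.

**Observation 1.** *Let $\hat x\in\mathcal N$, and suppose that $\Sigma(\xi)\to\inf\Sigma$ implies $x_\xi\to\hat x$ uniformly. Then there is a $\delta>0$ such that every run which reaches a cost below $\inf\Sigma+\delta$ is finite, and can stop only with the trajectory $\hat x$.*

**Proof.** For some $\delta>0$, all acceptable decisions of cost below $\inf\Sigma+\delta$ satisfy $\|x_\xi-\hat x\|_\infty^2\le C|D(\xi)|$. Otherwise a sequence of exceptions would contradict Lemma 3(iii). This proves the claim on stopping. In an infinite run $\liminf|D(\xi^k)|=0$, so $\hat x$ is an accumulation point. By monotonicity $\Sigma(\xi^k)\to\inf\Sigma$. Hence $x^k\to\hat x$, contrary to Lemma 4. ■

**Observation 2.** *Let $f(x,u)=f^0(x)+f^1(x)u$, where $f^0$, $f^1$ and the procedures are of class $C^1$. Let $U$ be a convex polytope whose vertices belong to $\Xi$ as constant procedures. Then every extremal trajectory is produced by a measurable control satisfying Pontryagin's maximum principle.*

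**Proof.** Take $u=\sum_P\mu_PP(x)$. For almost every $t$, if $\mu_P(t)>0$, then $P(x(t))$ maximizes $\psi(t)^\top f^1(x(t))u$ over $U$, because the vertices are in the stock. This gives the maximum condition. It also shows that $x'\mapsto\psi(t)^\top f^1(x(t))P(x')$ is maximal at $x'=x(t)$. The terms with $\partial P$ therefore drop out of (4), leaving the classical adjoint equation. ■

For such systems and $\gamma_0=0$, every run is thus finite if all controls satisfying the maximum principle are induced by nondegenerate decisions. This is a precise form of the behavior reported in Section 7 of KS.

**Observation 3.** *In addition, let $x=(\tilde x,x_n)$, where $\tilde x$ obeys a linear control system, $\dot x_n=F(\tilde x)$ and $q=x_n+q_0(\tilde x)$, with $F$ strongly convex and $q_0$ convex. Suppose that some stationary decision $\hat\xi$ satisfies (N1)–(N3). Then $\hat\xi$ is optimal and nondegenerate. If $\gamma_0<\hat\gamma(\hat\xi)$, the run from any starting decision is finite and can stop only with the optimal trajectory.*

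**Proof.** Let $u^*$ satisfy the maximum principle, with trajectory $x^*$. The first variation of the cost at $u^*$ is nonnegative in all feasible directions. By strong convexity, $Q(u)-Q(u^*)$ is at least a positive multiple of $\|\tilde x-\tilde x^*\|_2^2$. Also $\|x_n-x_n^*\|_\infty=O(\|\tilde x-\tilde x^*\|_2)$. By Observation 2, $\hat x$ is therefore optimal, satisfies (N4), and is the only extremal trajectory. Theorems 1 and 2 apply. ■

## 7. Examples

**Example 1.** Let $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$, $x_1(0)=x_2(0)=\frac12$, $T>1$, and

$$Q(u)=\tfrac12x_1(T)^2+\tfrac12\int_0^T(x_1^2+x_2^2)\,dt .$$

The stock contains the constants $\pm1$, of rank 0, and a $C^3$ procedure $s$ of rank 1 with values in $]-1,1[$. We require only that $s(x)=x_1$ on the segment $x_2=-x_1$, $0\le x_1\le\frac12$.

Take $\hat S=(-1,s)$ and $\hat\tau=(0,1,T)$. On $[1,T]$ we have $x_1=\frac12e^{1-t}$, $x_2=\psi_1=-x_1$ and $\psi_2=0$. On $[0,1[$ we have $x_1=\frac12(1+t-t^2)$ and $\ddot\psi_2=-1-x_1<0$. As $\psi_2(1)=\dot\psi_2(1)=0$, it follows that $\psi_2<0$ on $[0,1[$.

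Thus $\hat\xi$ is stationary, its first arc is ordinary and its second arc is singular. Conditions (N1)–(N3) hold with $g$ the unit vector of the $x_2$ axis. By Observation 3, every run with a sufficiently small $\gamma_0$ is finite, whatever the starting decision and the values of $s$ off the segment.

**Example 2 (the role of the threshold and the ranks).** Example 3 of KS has $\dot x=u$, $|u|\le1$, $x(0)=1$, $Q=\frac12\int_0^2x^2dt$ and $\Xi=\{-1,0,1\}$. If the procedure $0$ has the highest rank, the optimal decision $((-1,0),(0,1,2))$ is nondegenerate by Observation 3.

Let $\beta=0$ and $\sigma(v)=\gamma v$, and assume that Step 1 always returns a decision. For an acceptable decision built from $\pm1$, inserting $0$ has slope $\psi u$, while inserting the opposite bound has slope $2\psi u$. The best slope of the procedure $0$ is therefore $\frac12D$.

If $\gamma>\frac12$, a run started from a bang-bang decision never inserts $0$. It is infinite, because no bang-bang decision is stationary. If the ranks are ignored, the same happens for every $\gamma$ when the steepest pair is always chosen. Hence neither the restriction on $\gamma_0$ nor the priority rule can simply be dropped from Theorem 2.
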